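# TSER: Bit-optimal Nonsmooth Nonconvex Training by Thermalized SGD with Error Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD saves time only if its workers exchange few bits. We determine, up to logarithmic factors, how many bits a linear speedup costs in high dimension when the objective is neither smooth nor convex and the workers sample from a common distribution. We propose Thermalized SGD with Error Reset (TSER). It synchronizes local momenta on logarithmically many time scales, lets every worker decode with its own gradients, and shapes the compression error into the thermal noise of a Langevin dynamics. TSER finds an $(r,\varepsilon)$-Goldstein stationary point with linear speedup while each worker broadcasts $\tilde O(d\,r^{-1}\varepsilon^{-1})$ bits. The best earlier bound we know of is $\tilde O(d\,r^{-1}\varepsilon^{-3})$. We also prove a matching lower bound for arbitrary interactive protocols: a speedup by a factor $S$ requires $\Omega(S\,d\,r^{-1}\varepsilon^{-1})$ bits in total.

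## 1 Introduction

Large neural networks are trained by many workers that average their stochastic gradients. Averaging over $n$ workers can shorten training by a factor $n$, but every average moves vectors as long as the model. The purpose of compression is to keep the speedup and remove the traffic.

Communication-efficient SGD with Error Reset (CSER) of Xie et al. [1] trains ReLU networks at compression ratios up to $1024$. Two features distinguish it. Its compression error comes only from disagreement between the workers, and it divides its budget between a fast channel for gradients and a slow channel for models. However, the analysis in [1] assumes smoothness, which ReLU networks lack, and it does not say how far compression can go.

Without smoothness, the standard goal is an $(r,\varepsilon)$-stationary point. For a $G$-Lipschitz objective with initial gap $\Delta$, Goldstein's idealized descent method [2] reaches one in
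$$N=\frac{\Delta}{r\varepsilon}$$
steps. Sample-optimal stochastic methods [3] spend about $G^2/\varepsilon^2$ iterations on each of these steps, and their distributed versions communicate a full vector in every iteration.

In this paper, we show that the factor $G^2/\varepsilon^2$ can be removed from the communication, and that nothing more can be removed. Our contributions are:

- We propose TSER. With linear speedup and $d\ge G^2/\varepsilon^2$, each worker broadcasts $\tilde O(dN)$ bits. The bound holds for every number of workers, for noise with only bounded variance, and under mild heterogeneity.
- We prove that every protocol that is $S$ times faster than a single worker, for $S$ above an absolute constant, writes $\Omega(S\,dN)$ bits when $\varepsilon$ is small. No restriction is placed on its queries, compressors or number of rounds.
- For objectives with a Lipschitz Hessian, we obtain a gradient of norm $O(\varepsilon)$ with $\tilde O(d\,\varepsilon^{-3/2})$ bits per worker.

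The results count gradients and bits. Our compressor is not computationally efficient, and we report no experiments.

## 2 Related work

CSER [1] applies each compression residual to the local model at once and periodically resets part of the accumulated error. Error feedback [4] instead keeps the residual aside until it is sent. For nonsmooth convex objectives, error feedback attains the rate $1/\sqrt{\delta T}$ with $\delta$-approximate compressors [5]. The lower bounds for compressed optimization in [5, 6, 7] concern zero-respecting algorithms that must use a prescribed compressor.

For nonsmooth nonconvex objectives, Cutkosky et al. [3] obtained the optimal sample complexity $O(r^{-1}\varepsilon^{-3})$. Decentralized versions [8, 9] use on the order of $r^{-1}\varepsilon^{-3}$ rounds of $d$-dimensional messages. They allow arbitrary heterogeneity, which our bit bound does not. Zhang et al. [10] study the convergence of compressed subgradient methods in this setting. For the simpler task of Gaussian mean estimation, the cost of a linear speedup is known to be about $d$ bits per worker [11, 12].

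Our algorithm borrows several tools:

- Exponentially distributed step lengths are due to Zhang and Cutkosky [13], and sums of momentum buffers to Lucas et al. [14].
- Matching noise to friction on many time scales is the principle of generalized Langevin thermostats [15].
- Spreading noise over dyadic scales follows tree aggregation in differential privacy [16, 17].
- Decoding with side information goes back to Wyner and Ziv [18] and was used for mean estimation in [19, 20]. Our code is an instance of the Poisson matching lemma of Li and Anantharam [21].

The lower bound uses hidden trenches in the spirit of Vavasis [22], the sequential revelation of random directions from [23], and the Fisher information method of Barnes et al. [24].

## 3 Methodology

We minimize $F=\frac1n\sum_{i\in[n]}F_i$ over $\mathbb R^d$, where worker $i$ can query stochastic gradients of $F_i$.

**Definition 1** ([2]). A point $x$ is *$(r,\varepsilon)$-stationary* if some convex combination of gradients of $F$, taken at points within distance $r$ of $x$, has norm at most $\varepsilon$.

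A *protocol* runs for $Q$ steps. In each step every worker queries one stochastic gradient at a point of its choice. The workers then write bits on a common board. The board determines who writes next and when the step ends. Shared and private randomness are free. At the end a worker outputs a point. We write $B$ for the maximum total number of bits on the board.

**Table 1.** Costs for $d\ge G^2/\varepsilon^2$, noise variance $\sigma^2\ge nG^2$ and small $\varepsilon$, without logarithmic factors. The lower bound requires $n$ to exceed the omitted factors.

| | Gradients per worker | Bits written per worker |
|---|---|---|
| Minibatch version of [3] | $\Delta\sigma^2/(nr\varepsilon^3)$ | $d\,\Delta G^2/(r\varepsilon^3)$ |
| **TSER (Theorem 1)** | $\Delta\sigma^2/(nr\varepsilon^3)$ | $d\,\Delta/(r\varepsilon)$ |
| **Any protocol (Theorem 2)** | $\Delta\sigma^2/(nr\varepsilon^3)$ | at least $d\,\Delta/(r\varepsilon)$ |

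### 3.1 Thermalized SGD with error reset

TSER has $J$ channels, and we set $H=2^J$. Channel $l$ carries a local momentum with memory $2^{l-1}$. Thus the first channel synchronizes gradients, and the last synchronizes updates accumulated over about $H$ iterations. A fraction $2^{-l}$ of the error in channel $l$ is reset in every iteration. Define
$$\beta_l=1-2^{-l},\qquad \alpha_l=\sqrt{1-\beta_l^2},\qquad w_l=\frac{(J-l+1)2^{-l}}{\alpha_l},\qquad \tau^2=\frac{HG^2}{d}.$$
Each worker keeps $k$ copies of its momenta to protect against heavy-tailed noise.

**Algorithm 1 (TSER).** Input: $\hat x_0,\eta,J,T,k,b$.

1. From the shared seed, draw $x_0\sim\mathcal N(\hat x_0,\eta^2\tau^2I)$ and $q_{l,0}\sim\mathcal N(0,\tau^2I)$ for $l\in[J]$, independently. Set all local momenta to $0$.
2. For $t=1,\dots,T$, on every worker $i$:
   - Draw a shared $s_t\sim\mathrm{Exp}(1)$ and set $x_t=x_{t-1}-\eta s_t\sum_{l\in[J]}q_{l,t-1}$.
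   - For $c\in[k]$, let $g^c_{i,t}$ be the mean of $b$ fresh stochastic gradients at $x_t$.
   - Set $m^c_{i,l,t}=\beta_lm^c_{i,l,t-1}+g^c_{i,t}$ for $0\le l<J$.
   - Set $v^c_{i,t}=(w_1m^c_{i,0,t},\dots,w_Jm^c_{i,J-1,t})\in\mathbb R^{Jd}$.
   - Set $(\bar u_{1,t},\dots,\bar u_{J,t})=\mathrm{NSync}(v^1_{i,t},\dots,v^k_{i,t})$.
   - Set $q_{l,t}=\beta_lq_{l,t-1}+\alpha_l\bar u_{l,t}$ for $l\in[J]$.
3. Output $x_a$, where $a$ is uniform on $\{1,\dots,T-H\}$.

The subroutine NSync returns the average of all the vectors $v^c_{i,t}$ plus $\tau\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector. Unless decoding fails, all workers obtain the same result, so their models do not bifurcate as they do in CSER. We call the execution in which every decoding is replaced by its correct value the *ideal run*. Let $\bar g_t$ be the average of all $g^c_{i,t}$.

**Lemma 1.** In the ideal run, define $p_{l,0}=q_{l,0}$ and
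$$p^+_{l,t}=p_{l,t-1}+\bar g_t,\qquad p_{l,t}=\beta_lp^+_{l,t}+\alpha_l\tau\xi_{l,t}.\tag{1}$$
Then $\sum_lq_{l,t}=\sum_lp_{l,t}$ for all $t$.

So TSER is momentum SGD with $J$ buffers, each held at the same temperature by its compression error. This error is large and correlated over time, and for a nonsmooth $F$ it may change the gradients completely. Our analysis therefore does not compare TSER with an uncompressed trajectory. It tracks a free energy, which the compression error cannot increase.

### 3.2 Noisy synchronization with side information

Let $f_v$ be the density of $\mathcal N(v,n\tau^2I)$ on $\mathbb R^{Jd}$.

**Definition 2** (Poisson code [21]). For each message the workers share a fresh unit-intensity Poisson process of points $(z,t)\in\mathbb R^{Jd}\times(0,\infty)$. Every point carries an independent, infinite, uniformly random bit string as its label.

- To *encode* $v$ with $\ell$ bits, select the point minimizing $t/f_v(z)$. Call its location $u$ and send the first $\ell$ bits of its label.
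- To *decode* with side information $v'$, return the location of the point minimizing $t/f_{v'}(z)$ among the points whose labels begin with these bits.

**Lemma 2.** We have $u\sim\mathcal N(v,n\tau^2I)$. Decoding fails to return $u$ with probability at most $2^{-\ell}\exp(\|v-v'\|^2/(n\tau^2))$.

The cost depends only on the disagreement $v-v'$, however large $v$ itself is. Let $\zeta$ be the heterogeneity bound of Assumption 2 below, and put
$$\rho=G\sqrt{nJ^3},\qquad R=12\rho+J\zeta\sqrt H .$$

**Algorithm 2 (NSync).** On worker $i$, with input $v_i^1,\dots,v_i^k$:

1. Let $v_i$ be the mean of the copies. Let $\hat v_i$ be a copy within distance $8\rho$ of more than half of the copies, or any copy if there is none.
2. Encode $v_i$ with $\ell_i=k+\lceil 2(\|v_i-\hat v_i\|+2R)^2/(n\tau^2)\rceil$ bits, obtaining $u_i$. Write the message in self-delimiting form, using $2\ell_i$ bits.
3. Decode every other $u_j$ with side information $\hat v_i$, and return $\frac1n\sum_ju_j$.

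## 4 Convergence analysis

### 4.1 Assumptions

**Assumption 1.** $F$ is $G$-Lipschitz, each $F_i$ is locally Lipschitz, and $F(\hat x_0)-\inf F\le\Delta$.

**Assumption 2.** A query of worker $i$ at $x$ returns $g_i(x;z)$ for a fresh independent sample $z$. For almost every $x$,
$$\mathbb E\,g_i(x;z)=\nabla F_i(x),\qquad \mathbb E\|g_i(x;z)-\nabla F_i(x)\|^2\le\sigma^2,\qquad\|\nabla F_i(x)-\nabla F(x)\|\le\zeta.$$

Workers that sample from a common distribution have $\zeta=0$.

### 4.2 Main results

The proofs are in Appendices A and B. In bounds, $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors in $n$, $G/\varepsilon$ and $N=\Delta/(r\varepsilon)$.

**Theorem 1.** Let $\varepsilon\le\min\{G,\Delta/r\}$. Let $J$ be the least positive integer with $2^J/J\ge(112G/\varepsilon)^2$, and take
$$T=\Big\lceil\max\Big\{2H,\frac{160\Delta H^{3/2}}{Gr}\Big\}\Big\rceil,\quad \eta=\frac{\Delta}{JG^2T},\quad k=\lceil\log_2(16n^2T)\rceil,\quad b=1+\Big\lfloor\frac{\sigma^2}{nG^2}\Big\rfloor.$$
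With probability at least $3/4$, TSER outputs an $(r,\varepsilon)$-stationary point using
$$Q=\tilde O\Big(\frac{\Delta\,(G^2+\sigma^2/n)}{r\varepsilon^3}\Big),\qquad \frac Bn=\tilde O\Big(\frac{\Delta}{r\varepsilon}\Big(d+\frac{d\,\zeta^2}{n\varepsilon^2}+\frac{G^2}{\varepsilon^2}\Big)\Big).$$

**Theorem 2.** Let $N_0=\min\{\Delta/(r\varepsilon),\,G^2/\varepsilon^2\}$. Suppose that $N_0\ge C$, $d\ge C\ln(nQN_0)$ and $Q\le cN_0\sigma^2/\varepsilon^2$. If a protocol finds an $(r,\varepsilon)$-stationary point with probability at least $1/2$ on every instance of Assumptions 1 and 2 with $\zeta=0$, then
$$B\ \ge\ c\,dN_0\cdot\frac{N_0\sigma^2}{\varepsilon^2Q}.$$
This holds even for continuously differentiable $F$ and isotropic Gaussian noise.

Let $Q_1=\Delta\sigma^2/(r\varepsilon^3)$. For $\sigma\ge G$ this is the number of gradients that a single worker uses in [3]. The two theorems combine as follows.

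**Corollary 1.** Let $\zeta=0$, $\sigma^2\ge nG^2$, $\varepsilon\le\min\{c\Delta/r,\ G^2r/\Delta\}$ and $d\ge G^2/\varepsilon^2+C\ln(nQ_1N)$. Then TSER achieves $Q=\tilde O(Q_1/n)$ with $B=\tilde O(n\,dN)$. Conversely, for every $S\ge C$, a protocol with $Q\le Q_1/S$ needs $B=\Omega(S\,dN)$.

**Remark 1.** Fix $n,G,\sigma,\Delta,r$ and let $\zeta=0$. Then $Q$ grows as $\varepsilon^{-3}$, and in high dimension TSER sends $\tilde O(dQ^{1/3})$ bits. Compared with sending every gradient, the largest compression ratio that preserves the speedup is therefore $Q^{2/3}$, up to logarithmic factors.

**Remark 2.** The ideal run converges for arbitrary heterogeneity. The parameter $\zeta$ affects only the message lengths, and the bound on $B$ is unchanged as long as $\zeta\le\sqrt n\,\varepsilon$.

**Corollary 2.** Suppose that $\nabla^2F$ is $L_2$-Lipschitz, $\zeta\le\sqrt n\,\varepsilon$ and $d\ge G^2/\varepsilon^2$. Apply Theorem 1 with $r=\sqrt{\varepsilon/L_2}$ and output $\bar x=\frac1H\sum_{t=a+1}^{a+H}x_t$. With probability at least $3/4$ we have $\|\nabla F(\bar x)\|\le2\varepsilon$, using
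$$Q=\tilde O\big(\Delta\sqrt{L_2}\,(G^2+\sigma^2/n)\,\varepsilon^{-7/2}\big),\qquad B/n=\tilde O\big(d\,\Delta\sqrt{L_2}\,\varepsilon^{-3/2}\big).$$

## 5 Conclusion

For nonsmooth nonconvex training on shared data in high dimension, linear speedup costs $\tilde\Theta(d)$ bits per worker for each step of idealized Goldstein descent. TSER attains this cost, and no protocol does better. Three questions remain open: whether a computationally efficient code achieves the same bound, whether the additive term $G^2/\varepsilon^2$ is needed in low dimension, and how many bits each worker must receive when the network can aggregate messages.

---

# Appendix

## A Proofs of the upper bounds

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and let $h$ denote differential entropy. Note that $2^{-l}\le\alpha_l^2\le2^{1-l}$.

In the ideal run every $x_t$ has a density, as the proof of Lemma 4 shows. Hence Assumption 2 applies at $x_t$ almost surely. Given $x_t$ and the past, each $g^c_{i,t}$ has variance at most $\sigma^2/b\le nG^2$. So $\bar g_t$ has mean $\nabla F(x_t)$, variance at most $G^2$, and second moment at most $2G^2$.

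### A.1 Structure and communication

**Proof of Lemma 1.** For $0\le l\le J$ let $\bar m_{l,t}=\beta_l\bar m_{l,t-1}+\bar g_t$, with $\bar m_{l,0}=0$. Define the errors $e_{l,t}=\beta_le_{l,t-1}+\alpha_l\tau\xi_{l,t}$, with $e_{l,0}=q_{l,0}$. By induction, $p_{l,t}=\beta_l\bar m_{l,t}+e_{l,t}$.

Put $D_{l,t}=\beta_l\bar m_{l,t}-\beta_{l-1}\bar m_{l-1,t}$. Then
$$D_{l,t}-\beta_lD_{l,t-1}=\beta_l\bar g_t-\beta_{l-1}\bar m_{l-1,t}+\beta_l(\bar m_{l-1,t}-\bar g_t)=2^{-l}\bar m_{l-1,t}.$$
Since $\bar u_{l,t}=w_l\bar m_{l-1,t}+\tau\xi_{l,t}$, induction gives $q_{l,t}=(J-l+1)D_{l,t}+e_{l,t}$. Finally, $\beta_0=0$ yields
$$\sum_{l=1}^J(J-l+1)D_{l,t}=\sum_{j=1}^J\sum_{l=1}^jD_{l,t}=\sum_{j=1}^J\beta_j\bar m_{j,t}.\qquad\square$$

**Proof of Lemma 2.** By the mapping theorem, the scores $t/f_v(z)$ form a unit-rate Poisson process on $(0,\infty)$, with independent marks $z\sim f_v$. So $u\sim f_v$, and the winning score $E\sim\mathrm{Exp}(1)$ is independent of $u$.

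Given the winner, the other points form a Poisson process of intensity at most one. The decoder assigns the winner the score $Ef_v(u)/f_{v'}(u)$. The expected number of other points with a smaller decoder score and the same label prefix is at most $2^{-\ell}Ef_v(u)/f_{v'}(u)$. Its mean is
$$2^{-\ell}\int f_v^2/f_{v'}=2^{-\ell}\exp\big(\|v-v'\|^2/(n\tau^2)\big).\qquad\square$$

**Lemma 3** (Cost of disagreement). TSER differs from its ideal run with probability at most $n^2T2^{-k}$. In the ideal run every message has expected length
$$O\Big(k+\frac{kJ^3d}{H}+\frac{J^2d\,\zeta^2}{nG^2}\Big).$$

**Proof.** Let $L_jg=(w_l\beta_{l-1}^{\,j}g)_{l\in[J]}$, with $0^0=1$, so that $v^c_{i,t}=\sum_{s\le t}L_{t-s}g^c_{i,s}$. We have $\|L_jg\|^2=\lambda_j\|g\|^2$, where
$$\sum_{j\ge0}\lambda_j=\sum_{l=1}^J\frac{(J-l+1)^24^{-l}}{\alpha_l^2\alpha_{l-1}^2}\le J^3 .$$
Fix $i$ and $t$, and define
$$v^*=\sum_{s\le t}L_{t-s}\nabla F(x_s),\qquad v_i^*=\sum_{s\le t}L_{t-s}\nabla F_i(x_s),\qquad Z^c=v^c_{i,t}-v_i^*.$$
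Then $\|v_i^*-v^*\|^2\le\zeta^2\sum_lw_l^24^{l-1}\le J^2H\zeta^2$.

We use the usual median argument, with some care because the $Z^c$ depend on each other through the trajectory. Let $Z^c_s$ be the sum of the first $s$ martingale increments of $Z^c$. The process
$$X^c_s=\|Z^c_s\|^2+nG^2\sum_{s<s'\le t}\lambda_{t-s'}$$
is a nonnegative supermartingale with $X_0^c\le\rho^2$. Given $x_s$ and the past, the updates of different copies are independent. Hence any product of the $X^c$ over distinct copies is also a supermartingale, and
$$\mathbb E\prod_{c\in A}\|Z^c\|^2\le\rho^{2|A|}\qquad\text{for all }A\subseteq[k].$$
By Markov's inequality and a union bound over $A$, the probability that at least half of the copies have $\|Z^c\|>4\rho$ is at most $2^k16^{-k/2}=2^{-k}$.

Outside this event, a copy as required in step 1 of NSync exists. Every such copy is within $8\rho$ of a copy with $\|Z^c\|\le4\rho$, so $\|\hat v_i-v^*\|\le R$. If this holds for workers $i$ and $j$, then $\|v_i-\hat v_j\|\le\|v_i-\hat v_i\|+2R$. By Lemma 2, worker $j$ then misdecodes $u_i$ with probability at most $2^{-k}$. The two runs agree until the first decoding error, and a union bound gives the first claim.

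For the second claim, $\hat v_i$ is one of the copies and $v_i$ is their mean. Therefore $\mathbb E\|v_i-\hat v_i\|^2\le\sum_c\mathbb E\|Z^c\|^2\le k\rho^2$. Substitute this into the definition of $\ell_i$. $\square$

### A.2 Free energy

We use three standard facts (see [25] for the first).

- **(F1)** For independent $X,Y$ and $\alpha^2+\beta^2=1$, $h(\beta X+\alpha Y)\ge\beta^2h(X)+\alpha^2h(Y)$.
- **(F2)** $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\ln\mathbb E_\nu e^f$.
- **(F3)** For $X\in\mathbb R^d$ and any fixed $x$, $h(X)\le\frac d2\ln(2\pi e\,\mathbb E\|X-x\|^2/d)$.

**Lemma 4** (Bounded buffers). If $T\ge H$ and $\eta=\Delta/(JG^2T)$, then in the ideal run
$$\frac1T\sum_{t=1}^T\sum_{l=1}^J\mathbb E\|p^+_{l,t}\|^2\le36JHG^2.$$

**Proof.** Let $\Theta=\eta\tau^2$, so that $\Theta d=\eta HG^2$. For a random state $(x,p)=(x,p_1,\dots,p_J)$ define
$$\mathcal E=\mathbb E\Big[F(x)+\frac\eta2\sum_l\|p_l\|^2\Big]-\Theta\,h(x,p).$$
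All states have finite second moments. The initial state is a nondegenerate Gaussian, and the entropy inequalities below show inductively that all later states have densities and finite entropies. By Lemma 1, an iteration consists of the following two parts.

*Move and gradient step.* For fixed $s_t$, the map $x\mapsto x-\eta s_t\sum_lp_l$ is a shear of the state space. For fixed samples, so is the map that adds $\bar g_t$, a function of $x$, to every $p_l$. Shears are measurable bijections that preserve Lebesgue measure, so they preserve entropy. The variable $s_t$ and the samples are independent of the state, and removing the conditioning on them cannot decrease entropy. Thus $h(x_t,p_t^+)\ge h(x_{t-1},p_{t-1})$.

For a Lipschitz $\phi$ and $s\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb E\phi(s)-\phi(0)=\mathbb E\phi'(s)$, as in [13]. Since $x_t$ has a density, $F$ is almost surely differentiable there, and
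$$\mathbb E[F(x_t)-F(x_{t-1})]=-\eta\,\mathbb E\Big\langle\nabla F(x_t),\sum_lp_{l,t-1}\Big\rangle .$$
On the other hand,
$$\frac\eta2\sum_l\mathbb E\big[\|p^+_{l,t}\|^2-\|p_{l,t-1}\|^2\big]\le\eta\,\mathbb E\Big\langle\nabla F(x_t),\sum_lp_{l,t-1}\Big\rangle+\eta JG^2.$$
So this part increases $\mathcal E$ by at most $\eta JG^2$.

*Reset and compression noise.* Update the buffers one at a time by $p_l\leftarrow\beta_lp_l+\alpha_l\tau\xi_l$. Let $W$ be the rest of the state, and let
$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(p_l\mid W)\,\|\,\mathcal N(0,\tau^2I)\big)=\frac{\mathbb E\|p_l\|^2}{2\tau^2}-h(p_l\mid W)+\frac d2\ln(2\pi\tau^2).$$
The update changes $\mathcal E$ only through the term $\Theta\mathcal K$. By (F1), applied conditionally on $W$, the new value of $\mathcal K$ is at most $\beta_l^2\mathcal K$. By (F2) with $f=\|p\|^2/(4\tau^2)$, we have $\mathcal K\ge\mathbb E\|p_l\|^2/(4\tau^2)-d/2$. Since $\mathcal K\ge0$ and $\alpha_l^2\ge1/H$, the update decreases $\mathcal E$ by at least
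$$\frac{\Theta\mathcal K}H\ge\frac{\eta}{4H}\mathbb E\|p^+_{l,t}\|^2-\frac{\eta G^2}2.$$

Summing over $l$ and $t$ gives
$$\frac\eta{4H}\sum_{t,l}\mathbb E\|p^+_{l,t}\|^2\le\mathcal E_0-\mathcal E_T+\tfrac32\eta JG^2T.\tag{2}$$

*End points.* Up to an additive constant,
$$\mathcal E=\mathbb EF(x)-\Theta h(x)+\Theta\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(p\mid x)\,\|\,\mathcal N(0,\tau^2I)\big).$$
The last term is nonnegative, and it is zero at time $0$. Also $\mathbb EF(x_0)\le F(\hat x_0)+\eta G^2\sqrt H$.

From $p_{l,t}=\beta_l\bar m_{l,t}+e_{l,t}$ we get $\|p_{l,t}\|_{L^2}\le\sqrt2GH+G\sqrt H\le3GH$. Hence $\|x_T-\hat x_0\|_{L^2}\le6\eta GJHT$. By (F3) and $T\ge H$,
$$\Theta\big(h(x_T)-h(x_0)\big)\le\eta HG^2\Big(\ln\frac TH+\ln(6JH^{3/2})\Big)\le5\eta JG^2T.$$
The right side of (2) is therefore at most $\Delta+8\eta JG^2T=9\eta JG^2T$. $\square$

### A.3 Proof of Theorem 1

Consider the ideal run. Since $T\ge2H$, Lemma 4 gives
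$$\sum_l\mathbb E\|p^+_{l,a+j}\|^2\le72JHG^2\qquad\text{for each }0\le j\le H.\tag{3}$$

*The gradients in the window cancel.* Apply (1) with $l=J$ and drop this index. For $t\ge2$,
$$\bar g_t=p_t^+-p^+_{t-1}+\frac1Hp^+_{t-1}-\alpha_J\tau\xi_{t-1}.$$
Sum over $a<t\le a+H$. By (3), the terms containing $p^+$ have total $L^2$ norm at most $3G\sqrt{72JH}$. The Gaussian sum has $L^2$ norm at most $G\sqrt{2H}$. The martingale $\sum_t(\bar g_t-\nabla F(x_t))$ has $L^2$ norm at most $G\sqrt H$. Therefore
$$\Big\|\frac1H\sum_{t=a+1}^{a+H}\nabla F(x_t)\Big\|_{L^2}\le28G\sqrt{J/H}\le\frac\varepsilon4 .$$

*The window is short.* Use $p_{l,t-1}=p^+_{l,t}-\bar g_t$, the bound (3), and the independence of $s_t$ from $p_{t-1}$:
$$\mathbb E\sum_{t=a+1}^{a+H}\|x_t-x_{t-1}\|\le\eta H\big(JG\sqrt{72H}+\sqrt2JG\big)\le\frac{10\Delta H^{3/2}}{GT}\le\frac r{16}.$$

By Markov's inequality, with probability at least $7/8$ the averaged gradient has norm at most $\varepsilon$ and the whole window lies within distance $r$ of $x_a$. Then $x_a$ is $(r,\varepsilon)$-stationary.

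*Costs.* By Lemma 3, the actual run is ideal with probability at least $15/16$. Let $B$ be $16$ times the bound that Lemma 3 gives for the expected total length, and stop the protocol if it would exceed $B$. This adds failure probability at most $1/16$.

Finally, $H=\tilde O(G^2/\varepsilon^2)$ and $T/H=\tilde O(N)$. Substituting into $Q=Tkb$ and
$$\frac Bn=\tilde O\Big(T\Big(1+\frac dH+\frac{d\,\zeta^2}{nG^2}\Big)\Big)$$
proves the theorem. $\square$

**Proof of Corollary 2.** Expand $\nabla F(x_t)$ around $\bar x$ and average over the window. The linear terms cancel. On the event above, the remainder has norm at most $\frac{L_2}{2H}\sum_t\|x_t-\bar x\|^2\le L_2r^2/2=\varepsilon/2$. $\square$

## B Proof of the lower bound

We construct an objective that forces the workers to solve $K^2$ mean estimation problems, one after another, in the same space. Its Lipschitz constant is $O(K)$ and its initial gap is $O(K^2)$. Auxiliary notation in this appendix is independent of Appendix A.

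Let $D=\lfloor d/2\rfloor-1$. By Anderson's inequality and the chi-square tail bound, there is an absolute $c_0>0$ such that $u\sim\mathcal N(0,I_D/D)$ satisfies
$$\sup_y\Pr(\|u-y\|\le0.96)\le e^{-c_0D}.\tag{4}$$

### B.1 One estimation problem

**Lemma 5.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\theta,Z_1,\dots,Z_n$ be independent standard Gaussians in $\mathbb R^D$, and let worker $i$ hold $Y_i=a\theta+Z_i$. The workers write at most $b$ bits. Each then makes at most $m$ guesses based on its input and the board. If
$$0\le a\le c_1,\qquad a^2b\le c_1D,\qquad D\ge C_1\ln(2nm),$$
then the probability that some guess is within $0.96$ of $\theta/\sqrt D$ is at most $1/100$.

**Proof.** Fix the protocol's randomness and pad its transcript $\Pi$ to exactly $b$ bits. The inputs producing a transcript $\pi$ form a product set $\prod_iA_{i,\pi}$, and the same is true for prefixes. Differentiating the Gaussian integral gives
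$$\nabla_\theta\ln P(\pi\mid\theta)=a\sum_iM_i,\qquad M_i=\mathbb E[Z_i\mid\theta,\Pi=\pi].$$
Given $\theta$ and a prefix, the $Z_i$ are independent, and the next bit changes only the law of its writer's input. The martingales $\mathbb E[Z_i\mid\theta,\Pi_{\le t}]$ thus start at zero and never move simultaneously. Hence $\mathbb E\langle M_i,M_j\rangle=0$ for $i\ne j$.

For a standard Gaussian vector $Z$ and an event $A$, Jensen's inequality applied to $e^{\langle\lambda,Z\rangle}$ gives $\|\mathbb E[Z\mid A]\|^2\le2\ln(1/\Pr A)$. Taking $Z=(Z_1,\dots,Z_n)$, we obtain
$$\mathbb E\|\nabla_\theta\ln P(\Pi\mid\theta)\|^2=a^2\,\mathbb E\sum_i\|M_i\|^2\le2a^2\,\mathbb E\ln\frac1{P(\Pi\mid\theta)}\le2a^2b.$$

Let $\gamma$ be the standard Gaussian law. The logarithmic Sobolev inequality [26] states that $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu\|\nabla\ln(d\mu/d\gamma)\|^2$. Apply it to the posterior of $\theta$ given $\Pi$. It shows that $\iota=\ln(P(\Pi\mid\theta)/P(\Pi))$ has mean at most $a^2b$. The negative part of $\iota$ has mean at most $\mathbb Ee^{-\iota}\le1$, so
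$$\Pr(\iota>c_0D/4)\le\frac{4(a^2b+1)}{c_0D}.$$

It remains to account for each worker's own input. Let $\mathcal G$ be the event that $\iota\le c_0D/4$ and that $\theta$ and all $Y_i$ have norm at most $2\sqrt D$. For suitable $c_1,C_1$ we have $\Pr(\mathcal G^c)\le1/200$.

Given $\theta$ and $\pi$, the density of $Y_i$ is proportional to $1_{A_{i,\pi}}(y)e^{a\langle\theta,y\rangle}\gamma(y)$. Let $\gamma_{i,\pi}$ be $\gamma$ conditioned on $A_{i,\pi}\cap\{\|y\|\le2\sqrt D\}$. When $\theta$ and $y$ have norm at most $2\sqrt D$, this density is at most $e^{8aD}\gamma_{i,\pi}(y)$. So on $\mathcal G$ the law of $(\theta,\Pi,Y_i)$ is dominated by
$$e^{c_0D/4+8aD}\,\gamma(\theta)\,P(\pi)\,\gamma_{i,\pi}(y).$$
Under this product measure, $\theta$ is independent of the guesses of worker $i$. By (4), the probability that $\mathcal G$ holds and some guess succeeds is at most $nm\,e^{(8a-3c_0/4)D}\le1/200$. $\square$

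### B.2 A trench

Fix a smooth $\varrho:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative in between. Write $\varrho_{a,b}(t)=\varrho(\frac{t-a}{b-a})$ and $\omega(t)=t\,\varrho_{0,1/2}(t)$.

Points are $x=(s,y)\in\mathbb R\times\mathbb R^D$, and $e$ is the unit vector in the $s$ direction. Fix a unit vector $u_0\in\mathbb R^D$. Call a sequence $u_0,u_1,\dots,u_K$ *regular* if $\|u_j\|\le1.01$ and $\|u_{j+1}-u_j\|\le1.44$ for all $j$. Define the *bumps at $u_j$*,
$$\varphi_j(y)=1-\varrho_{0.8,\,0.9}(\|y-u_j\|),\qquad\chi_j(y)=1-\varrho_{0.92,\,0.95}(\|y-u_j\|).$$
Let $h_j=\varrho_{3j-1,\,3j}-\varrho_{3j+2,\,3j+3}$. For a small constant $\nu>0$, set
$$U(x)=-s+2\omega(s)+\nu\,\omega\big(\|y-u_0\|-3\varrho_{4/5,\,1}(s)\big),$$
$$S(x)=U(x)-2\omega(s)\sum_{j=0}^Kh_j(s)\varphi_j(y),\qquad \psi(x)=\varrho_{3K-1,\,3K}(s)\,\varphi_K(y).$$
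For $0\le j<K$, define the cutoffs and hints
$$\Gamma_j(x)=\big(\varrho_{3j+1,\,3j+3/2}-\varrho_{3j+7/2,\,3j+4}\big)(s)\cdot\big(1-(1-\chi_j)(1-\chi_{j+1})\big)(y),$$
$$q_j(x)=\|y\|^2-\langle u_j+u_{j+1},y\rangle-3.$$

The function $S$ slopes forward inside a trench around $u_j$ and backward outside it. Each section of the trench has a dead end, where the hint $q_j$ points to the next section. For a regular sequence, $q_j\in[-5,0]$ on the support of $\Gamma_j$. At each point at most one $\Gamma_j$ is nonzero.

**Lemma 6.** There are absolute constants $\nu,r_0,c_2>0$ such that, for every regular sequence and every $x$, one of the following holds throughout the ball of radius $r_0$ around $x$:

- **(a)** For some fixed unit vector $w$: $\partial_wS\le-c_2$ and $\partial_w\psi\ge0$.
- **(b)** For some $j$ and some fixed unit vector $w$: $\Gamma_j=1$, $\partial_wS\le0$, $\partial_w\psi\ge0$ and $\partial_wq_j\le-c_2$.
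- **(c)** $\psi\ge1/5$.

**Proof.** Take $r_0\le0.01$ so small that each $\varphi_j$ stays within $1/20$ of $\varphi_j(y)$ on the ball. Case distinctions refer to the center $x=(s,y)$, and the formulas hold on the whole ball.

*Case 1: $s\le3/4$.* Here $\psi=0$ and $S=-s+2\omega(s)(1-\varphi_0)+\nu\omega(\|y-u_0\|)$. If $\|y-u_0\|\le3/4$, then $\partial_eS=-1$. Otherwise let $w$ point from $y$ to $u_0$, which gives $\partial_wS\le-\nu/2$. So (a) holds.

In the remaining cases $\omega(s)=s$. The last term of $U$ is $O(\nu)$-Lipschitz, and it does not depend on $s$ when $s\ge1$.

*Case 2: $s>3/4$ and $s\in[3j+\frac14,3j+\frac74]$ with $j\le K$.* Up to the $\nu$ term, $S=s(1-2\varphi_j)$. Also $\psi=0$ or $\psi=\varphi_j$.

- If $\varphi_j(y)\le1/4$, take $w=-e$.
- If $\varphi_j(y)\ge3/4$, take $w=e$.
- Otherwise $\varphi_j\in[\frac15,\frac45]$ on the ball, so its radial derivative is bounded away from zero. Let $w$ point from $y$ to $u_j$.

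For small $\nu$, each choice gives (a).

*Case 3: $s\in[3j+\frac74,3j+\frac{13}4]$ with $j<K$.* Here $h_j+h_{j+1}=1$, the first factor of $\Gamma_j$ equals $1$, and $\psi=0$ unless $j+1=K$. The midpoint $\mu=(u_j+u_{j+1})/2$ is within $0.72$ of both $u_j$ and $u_{j+1}$.

- If $\|y-\mu\|\le0.05$, then $\varphi_j=\varphi_{j+1}=1$, and $w=e$ gives (a).
- If $y$ is at distance at least $0.91$ from both $u_j$ and $u_{j+1}$, then $\varphi_j=\varphi_{j+1}=0$, and $w=-e$ gives (a).
- Otherwise $\Gamma_j=1$ and the $\nu$ term vanishes. Let $w$ point from $y$ to $\mu$, so that $\partial_wq_j\le-0.08$. For $i\in\{j,j+1\}$, the gradient of $\varphi_i$ can be nonzero at $y'$ only if $\|y'-u_i\|\ge0.8$. At such a point of the ball,
$$\Big\langle\frac{y'-u_i}{\|y'-u_i\|},\,\mu-y\Big\rangle\le0.72-0.8+r_0<0.$$
Thus $\partial_w\varphi_i\ge0$, which gives (b).

*Case 4: $s>3K+\frac74$.* Here $\psi=\varphi_K$. Since $h_K'\le0$, we have $\partial_eS\ge1-2\varphi_K$. If $\varphi_K(y)\le1/4$, then $w=-e$ gives (a). Otherwise (c) holds. $\square$

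### B.3 The hard objective

A single trench with $K^2$ sections would have Lipschitz constant of order $K^2$. To avoid this, we enlarge one trench by a factor $K$ and hide each of its hints at the end of a small trench.

Take an *outer* sequence $\bar u_0,\dots,\bar u_K$ and, for $0\le j<K$, *inner* sequences $u^{(j)}_0,\dots,u^{(j)}_K$. All of them start at $u_0$. The other $M=K(K+1)$ vectors are independent $\mathcal N(0,I_D/D)$. All sequences are regular except with probability $CMe^{-cD}$.

Bars and superscripts indicate which sequence a function is built from. For a small constant $\kappa>0$, let $f_j=S^{(j)}+\kappa\sum_i\Gamma^{(j)}_iq^{(j)}_i$. Define $F$ on $\mathbb R^{2D+2}$ by
$$F(K\bar x,\,x)=K\bar S(\bar x)+\kappa U(x)+\kappa\sum_{j=0}^{K-1}\bar\Gamma_j(\bar x)\Big[f_j(x)-U(x)+K\psi^{(j)}(x)\,\bar q_j(\bar x)\Big].\tag{5}$$
If $d$ is odd, add an unused coordinate. The initial point is given by $\bar x=x=(0,u_0)$.

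List the random vectors as $z_1,\dots,z_M$ in the order
$$u^{(0)}_1,\dots,u^{(0)}_K,\ \bar u_1,\ u^{(1)}_1,\dots,u^{(1)}_K,\ \bar u_2,\ \dots,\ \bar u_K.$$
A point *hits* $z_k$ if its corresponding block is within $0.96$ of $z_k$. That block is $y$ for an inner vector and $\bar y$ for an outer vector.

**Lemma 7.** There are absolute constants $\kappa,\varepsilon_0>0$ such that, when all sequences are regular, $F$ is continuously differentiable and $CK$-Lipschitz, its initial gap is at most $CK^2$, and every $(r_0,\varepsilon_0)$-stationary point hits $z_M$.

**Proof.** The function $U$ is $C$-Lipschitz and at least $-1/2$. The function $\bar S-U$ is bounded by $CK$ and is $CK$-Lipschitz in $\bar x$. The same bounds hold for the bracket in (5), as a function of $(\bar x,x)$, on the support of $\bar\Gamma_j$. Since $F$ vanishes at the initial point, the first claims follow. These bounds also show that the sum in (5), with its factor $\kappa$, is $O(\kappa)$-Lipschitz in the variable $K\bar x$.

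Consider a point that does not hit $z_M=\bar u_K$. It suffices to find one unit direction along which the derivative of $F$ is at most $-2\varepsilon_0$ on the whole ball of radius $r_0$. Apply Lemma 6 to $\bar x$. Alternative (c) is excluded. In alternative (a), the given direction has derivative at most $-c_2+O(\kappa)\le-c_2/2$.

In alternative (b), with direction $\bar w$, we have on the ball
$$F=K\bar S(\bar x)+\kappa\big[f_j(x)+K\psi^{(j)}(x)\,\bar q_j(\bar x)\big],\qquad\bar q_j\le0 .$$
Now apply Lemma 6 to $x$ and the $j$th inner sequence.

- In alternative (a), the inner direction has derivative at most $\kappa(-c_2+O(\kappa))\le-\kappa c_2/2$.
- In alternative (b), the inner direction has derivative at most $-\kappa^2c_2$.
- In alternative (c), the direction $\bar w$ has derivative at most $-\kappa c_2/5$.

Take $\kappa$ small and $\varepsilon_0=\kappa^2c_2/2$. $\square$

Let $F^{[k]}$ be obtained from $F$ by replacing all bumps at $z_{k+1},\dots,z_M$ with zero, so that $F^{[M]}=F$. These functions have three properties.

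- **(P1)** $\nabla F^{[k]}=\nabla F^{[k-1]}$ at every point that does not hit $z_k$.
- **(P2)** $F^{[k]}$ depends only on $z_1,\dots,z_{k+1}$.
- **(P3)** Suppose that $z_{k+1}$ is inner and $\|z_1\|,\dots,\|z_k\|\le2$. Then $\nabla F^{[k]}=v+Az_{k+1}$, where $v$ and $A$ depend only on the query point and $z_1,\dots,z_k$, and $\|A\|_{\rm op}\le1$.

Property (P1) holds because bumps vanish beyond distance $0.95$. For (P2), a random vector enters $F$ only through its own bumps and through hints. Every hint containing it is multiplied by a factor that vanishes once the bumps at the preceding vector of the list, and at all later vectors, are zero. For (P3), let $z_{k+1}=u^{(j)}_{i+1}$. The only term of $F^{[k]}$ containing it is $-\kappa^2\bar\Gamma_j\Gamma^{(j)}_i\langle z_{k+1},y\rangle$, with the later bumps removed from both cutoffs. These cutoffs are $C$-Lipschitz and vanish unless $\|y\|\le3$. Hence $\|A\|_{\rm op}\le C\kappa^2\le1$ for small $\kappa$.

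### B.4 Proof of Theorem 2

We first treat $(r,\varepsilon)=(r_0,\varepsilon_0)$. Every worker's oracle returns $\nabla F$ plus $\mathcal N(0,\sigma^2I_d/d)$ noise. Regard the output as a query at step $Q+1$.

*The vectors are found in order.* Let *run $k$* be the execution of the protocol on $F^{[k]}$, with the same randomness and noise for all $k$. Put $t_0=1$. For $k\ge1$, let $t_k$ be the first step at which a query of run $k-1$ hits $z_k$, or $\infty$ if there is none. By (P1), runs $k-1$ and $k$ coincide up to and including the queries of step $t_k$.

By (P2), run $k-1$ is independent of $z_i$ for $i>k$. By (4), except with probability $M^2n(Q+1)e^{-c_0D}$, no run $k-1$ ever hits such a $z_i$. Assume this event. Then $t_k<\infty$ implies $t_{k+1}>t_k$, and $t_k=\infty$ implies $t_{k+1}=\infty$. If the sequences are regular and the protocol succeeds on $F$, Lemma 7 therefore gives
$$t_0\le t_1<\dots<t_M\le Q+1.$$

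Define *stage $k$* as the part of run $k$ from the answers of step $t_k$ to the queries of step $t_{k+1}$. In the situation just described, the stages are consecutive parts of the true run $M$. Together they contain at most $Q$ answers per worker and at most $B$ bits.

Call stage $k$ *cheap* if $z_{k+1}$ is inner and the stage ends within $m=\lfloor4Q/K^2\rfloor$ answers per worker and $4B/K^2$ bits. There are $K^2$ inner vectors, so success forces at least $K^2/2$ cheap stages.

*A stage is rarely cheap.* Fix $k$ with $z_{k+1}$ inner. Condition on $z_1,\dots,z_k$, all of norm at most $2$, and on the entire run up to the queries of step $t_k<\infty$. This prefix belongs to run $k-1$, or contains no answers if $k=0$. So $\theta=\sqrt D\,z_{k+1}$ and the later noise are still independent Gaussians.

By (P3), a worker can simulate one answer from one sample $V\sim\mathcal N(z_{k+1},\sigma^2I_D/d)$, by returning
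$$v+AV+\mathcal N\big(0,\ \sigma^2(I-AA^\top)/d\big).$$
By sufficiency of the sample mean, $m$ such samples can be generated from $Y_i=a\theta+Z_i$, where
$$a^2=\frac{md}{\sigma^2D}\le\frac{12Q}{K^2\sigma^2}.$$
Truncate the stage at $m$ answers and $4B/K^2$ bits, and take the workers' queries as their guesses. This is a protocol of the kind in Lemma 5. Suppose that $D\ge C\ln(2nQK)$ and
$$\frac{12Q}{K^2\sigma^2}\le c_1^2,\qquad\frac{12Q}{K^2\sigma^2}\cdot\frac{4B}{K^2}\le c_1D.\tag{6}$$
Then the stage is cheap with conditional probability at most $1/100$.

By Markov's inequality, the probability that the sequences are regular and at least $K^2/2$ stages are cheap is at most $1/50$. Adding the two exceptional events, the success probability averaged over the instance is below $1/4$. This contradicts success with probability $1/2$ on every regular instance. Hence, whenever the first inequality of (6) holds, the second fails:
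$$B\ge c\,\frac{d\,K^4\sigma^2}{Q}.$$

*Scaling.* For general $(r,\varepsilon)$, use the objective $\frac{\varepsilon r}{\varepsilon_0r_0}F(\frac{r_0}r\,\cdot\,)$. Its $(r,\varepsilon)$-stationary points correspond to the $(r_0,\varepsilon_0)$-stationary points of $F$, and noise level $\sigma$ corresponds to $\sigma\varepsilon_0/\varepsilon$. Its Lipschitz constant is at most $CK\varepsilon$ and its initial gap is at most $CK^2r\varepsilon$. Assumption 1 therefore holds with $K=\lfloor c\sqrt{N_0}\rfloor$.

The hypotheses of the theorem give $K\ge1$, the condition on $D$, and the first inequality of (6). We conclude that
$$B\ge c\,\frac{d\,N_0^2\sigma^2}{\varepsilon^2Q}.\qquad\square$$

**Proof of Corollary 1.** The conditions on $\varepsilon$ give $C\le N\le G^2/\varepsilon^2$. Hence $\varepsilon\le G$, $N_0=N$ and $N_0\sigma^2/\varepsilon^2=Q_1$. Apply Theorems 1 and 2. $\square$
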